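# A Short Proof of a Corrected Exact Penalty Theorem for Continuous Inequality Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu, Teo, Zhang and Bai introduced the penalty function $f(x)+\epsilon^{-\alpha}\Delta(x,\epsilon)+\sigma\epsilon^\beta$ for problems with continuous inequality constraints, where $\Delta$ measures the violation of the constraints relaxed by multiples of $\epsilon^\gamma$. Their main theorem concerns convergent sequences of local minimizers, with $\sigma\to\infty$, along which the constraint values are $o(\epsilon^\delta)$ for some $\delta>\alpha$. It asserts that eventually $\epsilon=0$ and $x$ is a local minimizer of the original problem. We show that the theorem is false as printed. Taking the $o(\epsilon^\delta)$ estimate to be uniform over the constraints, we prove its conclusion in a few lines whenever $\nabla f$ is nonzero at the limit point or $\delta\ge\min\{\gamma,(\alpha+\beta)/2\}$. The proof uses no constraint qualification and no auxiliary lemma. The range of exponents is sharp: for all remaining exponents allowed by the original statement, there is a polynomial counterexample.

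## 1 Introduction

Design specifications that must hold over a whole range of times or frequencies lead to problems of the form

$$\min\ f(x) \tag{1.1a}$$

$$\text{subject to}\quad \phi_j(x,\omega)\le 0,\quad \omega\in\Omega,\ j=1,\dots,m. \tag{1.1b}$$

Here $x\in\mathbb R^n$, $\Omega$ is a compact interval of length $|\Omega|$, and $f$ and the $\phi_j$ are continuously differentiable. We call this Problem (P).

In [5], the constraints (1.1b) are transcribed into smoothed integral constraints, and in [9] such integrals are moved into the objective. In [4], Huyer and Neumaier treat finitely many constraints by an exact penalty function with an additional variable $\epsilon$. In [10], Yu, Teo, Zhang and Bai combine these devices. Their main result [10, Theorem 2.6] asserts that, under hypotheses recalled in Section 2, local minimizers of their penalty function are local minimizers of Problem (P) once the penalty parameter is large. The same authors return to the analysis in [11]. Related methods appear in [6] and [7] for optimal control and in [8] for semi-infinite programming.

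The closest work on simplifying such arguments is due to Dolgopolik. In [1], he gives a short proof, under metric subregularity, that a local minimizer of a constrained problem yields a local minimizer of a penalty function of Huyer–Neumaier type. This is the converse of the implication considered here. In [2], he reduces that kind of exactness, and global exactness, to the exactness of a nonsmooth penalty function. In [3], he develops a general theory that includes criteria for the absence of infeasible stationary points.

Theorem 2.6 of [10] cannot be proved as printed, because it is false (Example 1). We prove it for every choice of exponents for which it is true. For the other exponents, we prove it whenever the limit point is not a critical point of $f$, an assumption made tacitly in [10]. In both cases the rate hypothesis of [10] is read as uniform in $\omega$. Without uniformity the statement fails for all exponents (Example 3).

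The argument in [10] first proves an infeasibility lemma, then identifies the limit point by a constraint qualification, and finally analyzes a normalized sequence of violations. Our proof omits all three stages and inserts one pointwise bound into the stationarity equations. The idea of seeking a contradiction in these equations comes from [4] and [10]. We have not been able to consult the full texts of [6], [7], [8] and [11]. We recall conditions of the type $2\delta>\alpha+\beta$ from that line of work and claim no priority for them.

Section 2 states the claim of [10] and proves the corrected theorem. Section 3 gives three examples showing that the corrections are needed, and Section 4 sums up.

## 2 The exact penalty function

Let $S_0$ be the feasible set of Problem (P) and $L(P)$ its set of local minimizers. Write $[t]_+=\max\{0,t\}$. Fix positive numbers $\alpha,\beta,\gamma,\delta$ and weights $W_j\in(0,1)$, and put

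$$v_j(x,\epsilon,\omega)=[\phi_j(x,\omega)-\epsilon^\gamma W_j]_+,\qquad \Delta(x,\epsilon)=\sum_{j=1}^m\int_\Omega v_j^2\,d\omega .$$

For $\sigma>0$, the penalty function of [10] is

$$f_\sigma(x,\epsilon)=\begin{cases} f(x)+\epsilon^{-\alpha}\Delta(x,\epsilon)+\sigma\epsilon^\beta, & \epsilon>0,\\ f(x), & \epsilon=0,\ x\in S_0,\\ +\infty, & \epsilon=0,\ x\notin S_0.\end{cases} \tag{2.1}$$

Problem $(P_\sigma)$ is to minimize $f_\sigma$ over $\mathbb R^n\times[0,\infty)$. We consider sequences with the following two properties.

**(H1)** $\sigma_k\to\infty$, each $(x^k,\epsilon_k)$ is a local minimizer of Problem $(P_{\sigma_k})$ with finite value, and $(x^k,\epsilon_k)\to(x^*,\epsilon^*)$.

**(H2)** There are nonnegative numbers $\eta_k\to0$ such that $\phi_j(x^k,\omega)\le\eta_k\epsilon_k^\delta$ for all $k$, $j$ and $\omega\in\Omega$.

Condition (H2) is the upper half of the hypothesis $\phi_j(x^k,\omega)=o(\epsilon_k^\delta)$ of [10]. Uniformity in $\omega$ is not spelled out there, but the estimate is used under integral signs. At indices with $\epsilon_k=0$, the inequality in (H2) already follows from (H1).

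The following further assumptions are made in [10].

**(A1)** Problem (P) has a global minimizer.

**(A2)** $f$ takes finitely many values on $L(P)$.

**(A3)** For each such value $c$, the set $\{x\in L(P):f(x)=c\}$ is compact.

**(CQ)** For each $\omega\in\Omega$, the vectors $\nabla_x\phi_j(x^*,\omega)$, $j=1,\dots,m$, are linearly independent.

The exponents in [10] are required to satisfy

$$\beta>2,\quad \gamma>\alpha,\quad \delta>\alpha,\quad 2\gamma>\alpha+1,\quad 2\delta>\alpha+1. \tag{2.2}$$

With its hypotheses written out, [10, Theorem 2.6] is the following assertion.

**Statement (S).** *Assume (A1)–(A3), (CQ), (2.2) and (H1), and let $\phi_j(x^k,\omega)=o(\epsilon_k^\delta)$ uniformly in $j$ and $\omega$ along the indices with $\epsilon_k>0$. Then $\epsilon_k=0$ and $x^k\in L(P)$ for all large $k$.*

Taken literally, the hypotheses in [10] also include $\epsilon_k>0$ for every $k$, so that the theorem says no such sequence exists. Our proof and our examples apply to that formulation as well.

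### 2.1 Convergence analysis

The function $t\mapsto[t]_+^2$ has the continuous derivative $2[t]_+$. Hence $f_\sigma$ may be differentiated under the integral sign where $\epsilon>0$. At a local minimizer with $\epsilon>0$, the derivatives in $\epsilon$ and in $x$ vanish, that is,

$$\beta\sigma=\epsilon^{-\alpha-\beta}\sum_{j=1}^m\int_\Omega v_j\,(\alpha v_j+2\gamma\epsilon^\gamma W_j)\,d\omega, \tag{2.3}$$

$$\nabla f(x)=-2\epsilon^{-\alpha}\sum_{j=1}^m\int_\Omega v_j\,\nabla_x\phi_j(x,\omega)\,d\omega. \tag{2.4}$$

**Theorem 2.1.** *Assume (H1), (H2) and at least one of the following:*

*(a) $\delta\ge\gamma$;*

*(b) $2\delta\ge\alpha+\beta$;*

*(c) $\delta\ge\alpha$ and $\nabla f(x^*)\ne0$.*

*Then $\epsilon_k=0$ and $x^k\in L(P)$ for all large $k$.*

*Proof.* Suppose that $\epsilon_k>0$ along a subsequence, and evaluate $v_j$ at $(x^k,\epsilon_k)$. Wherever $v_j>0$, condition (H2) reads

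$$v_j+\epsilon_k^\gamma W_j\le\eta_k\epsilon_k^\delta, \tag{2.5}$$

so each term on the left is at most $\eta_k\epsilon_k^\delta$. By (2.3), we do have $v_j>0$ for some $j$ and $\omega$. Let $M$ bound $\|\nabla_x\phi_j(x^k,\omega)\|$ for all $j,k,\omega$, which is possible because $(x^k)$ is bounded and $\Omega$ is compact. Using (2.5) by itself, then in (2.3), and then in (2.4), we get

$$\begin{aligned}
\min_j W_j&\le\eta_k\,\epsilon_k^{\delta-\gamma},\\
\beta\sigma_k&\le m|\Omega|(\alpha+2\gamma)\,\eta_k^2\,\epsilon_k^{2\delta-\alpha-\beta},\\
\|\nabla f(x^k)\|&\le 2m|\Omega|M\,\eta_k\,\epsilon_k^{\delta-\alpha}.
\end{aligned}$$

Since $\eta_k\to0$ and $(\epsilon_k)$ is bounded, each right side tends to zero if its exponent of $\epsilon_k$ is nonnegative. Thus (a) contradicts the first inequality, (b) the second, and (c) the third. Therefore $\epsilon_k=0$ for all large $k$.

For these $k$, the point $x^k$ is a local minimizer, with finite value, of $f_{\sigma_k}(\cdot,0)$. This function equals $f$ on $S_0$ and $+\infty$ elsewhere, so $x^k\in L(P)$. □

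The conclusions about the limit point in [10, Theorems 2.3 and 2.5] now follow from exactness.

**Corollary 1.** *Under the hypotheses of Theorem 2.1, $\epsilon^*=0$ and $x^*\in S_0$. If (A2) and (A3) also hold, then $x^*\in L(P)$.*

*Proof.* Eventually $\epsilon_k=0$ and $x^k\in L(P)\subset S_0$, and $S_0$ is closed. Under (A2) and (A3), $L(P)$ is a finite union of compact sets, so it is closed too. □

The next theorem shows that, within (2.2), conditions (a) and (b) cover all exponents for which Statement (S) is true.

**Theorem 2.2.** *Fix positive exponents satisfying (2.2). Statement (S) holds for all problems and all sequences if and only if*

$$\delta\ge\min\{\gamma,(\alpha+\beta)/2\}. \tag{2.6}$$

*When (2.6) fails, every counterexample has $\nabla f(x^*)=0$.*

*Proof.* The hypotheses of (S) imply (H1), (H2) and $\delta>\alpha$. Hence Theorem 2.1 gives the sufficiency of (2.6) and the last assertion. Example 2 below proves necessity. □

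**Remark 1.** The proof in [10] tacitly uses $\nabla f(x^*)\neq0$ at its equation (2.42). There the product of $\nabla f(x^k)$ and a factor tending to infinity is said to diverge, although only an upper bound on $\|\nabla f(x^k)\|$ has been established. Case (c) is the theorem of [10] with this missing hypothesis supplied, and with (A1)–(A3), (CQ) and all of (2.2) except $\delta\ge\alpha$ removed.

**Remark 2.** Like its counterpart in [10], condition (H2) is an assumption on the sequence of minimizers. We do not claim that it follows from the problem data.

## 3 Examples and sharpness

None of these examples is used in the proof of Theorem 2.1. In each of them $m=1$, the subscript $j$ is dropped, and $\sigma_k\to\infty$ is arbitrary.

**Example 1** (a counterexample in closed form). Take $\alpha=1$, $\beta=4$, $\gamma=2$ and $\delta=3/2$, which satisfy (2.2). Let $n=1$, $\Omega=[0,1]$, $W=1/2$, and

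$$f(x)=\tfrac12[-x]_+^2-\tfrac23|x|^{3/2},\qquad \phi(x,\omega)=x .$$

Both functions are continuously differentiable. On $S_0=(-\infty,0]$, the function $f$ strictly decreases up to $-1$ and strictly increases afterwards. Thus $L(P)=\{-1\}$, and (A1)–(A3) hold. So does (CQ), since $\nabla_x\phi=1$.

On the open set where $\epsilon>0$ and $u=x/\epsilon^2>1/2$, use $(u,\epsilon)$ as coordinates. Then

$$f_\sigma=\epsilon^3h(u)+\sigma\epsilon^4,\qquad h(u)=\left(u-\tfrac12\right)^2-\tfrac23u^{3/2}.$$

We have $h(1)=-5/12$, $h'(1)=0$ and $h''(1)=3/2$. For $u$ near $1$ it follows that $f_\sigma\ge-\frac5{12}\epsilon^3+\sigma\epsilon^4$, with equality at $u=1$. The right side is smallest at $\epsilon=5/(16\sigma)$. Hence

$$\epsilon_k=\frac5{16\sigma_k},\qquad x^k=\epsilon_k^2$$

defines a local minimizer of Problem $(P_{\sigma_k})$.

The sequence tends to $(0,0)$, and $\phi(x^k,\omega)=\epsilon_k^2=o(\epsilon_k^{3/2})$ uniformly in $\omega$. Every hypothesis of (S) holds, yet $\epsilon_k>0$ and $x^k$ is infeasible for every $k$. Since $x^*=0\notin L(P)$, the example also refutes [10, Theorem 2.5].

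**Example 2** (polynomial counterexamples whenever (2.6) fails). Suppose that $\alpha<\delta<\min\{\gamma,(\alpha+\beta)/2\}$. Choose $q$ such that

$$\delta<q<\min\{\gamma,(\alpha+\beta)/2\}$$

and $p=2-\alpha/q$ is rational. Then $1<p<2$, so $p=b/(b-a)$ for some positive integers $a,b$ with $2a<b$. Also $pq=2q-\alpha<\beta$. Let $n=2$, $\Omega=[0,1]$, $W\in(0,1)$, $\phi(x,\omega)=x_1$, and

$$f(x)=x_1^2-2x_1x_2^{2a}+x_2^{2b}=(x_1-x_2^{2a})^2+x_2^{2b}-x_2^{4a}.$$

On $S_0=\{x_1\le0\}$, the three terms $x_1^2$, $-2x_1x_2^{2a}$ and $x_2^{2b}$ are nonnegative, and $f$ strictly increases along each ray from the origin. Thus $L(P)=\{0\}$, and (A1)–(A3) and (CQ) hold. The second expression for $f$ shows that it is coercive and that $f\ge-1$.

The function $f_\sigma$ is continuous where $\epsilon>0$, satisfies $f_\sigma\ge f+\sigma\epsilon^\beta$, and tends to $+\infty$ at each point $(x,0)$ with $x_1>0$. It is therefore lower semicontinuous and coercive, and has a global minimizer.

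The minimum value is negative. Indeed, at $x_1=\epsilon^q/2$ and $x_2=x_1^{1/(2b-2a)}$ we have $f(x)=x_1^2-x_1^p$ and $\Delta\le x_1^2$. For small $\epsilon>0$ this gives

$$f_\sigma(x,\epsilon)\le\left(\tfrac14-2^{-p}\right)\epsilon^{pq}+\tfrac14\epsilon^{2q}+\sigma\epsilon^\beta<0 .$$

Now let $(x,\epsilon)$ be any global minimizer. Then $f(x)<0$, so $x_1>0$ and consequently $\epsilon>0$. Moreover,

$$\sigma\epsilon^\beta<-f(x)\le1,\qquad x_2^{2(b-a)}<2x_1, \tag{3.1}$$

where the last inequality follows from $x_2^{2b}<2x_1x_2^{2a}$. Hence

$$\epsilon^{-\alpha}[x_1-\epsilon^\gamma W]_+^2<-f(x)\le2x_1x_2^{2a}\le(2x_1)^p\le4x_1^p .$$

If $x_1>2\epsilon^\gamma$, the left side is at least $\epsilon^{-\alpha}x_1^2/4$, so that $x_1^{\alpha/q}=x_1^{2-p}<16\epsilon^\alpha$. In every case,

$$0<x_1\le\max\{2\epsilon^\gamma,\ 16^{q/\alpha}\epsilon^q\}. \tag{3.2}$$

Let $(x^k,\epsilon_k)$ be a global minimizer for $\sigma=\sigma_k$. By (3.1) and (3.2), the sequence tends to the origin, and $\phi(x^k,\omega)=o(\epsilon_k^\delta)$ uniformly in $\omega$. Yet $\epsilon_k>0$ and $x^k\notin S_0$ for every $k$. So (S) fails for all exponents that satisfy (2.2) and violate (2.6), even for global minimizers.

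**Example 3** (uniformity in $\omega$ is needed). Let the exponents and $W$ be arbitrary. Define

$$s(t)=\int_0^t\tau\,[-\cos(2\pi/\tau)]_+\,d\tau .$$

This function is continuously differentiable, vanishes at $0$, is positive elsewhere, and is constant near each point $1/k$. Take $n=3$, $\Omega=[0,2\pi]$, $f\equiv0$, and

$$\phi(x,\omega)=x_1\cos\omega+x_2\sin\omega+\sin^2\omega\,\big[s(x_3)-\sin^2\omega\big]_+^2 .$$

Integrating over $\Omega$ shows that a feasible point has $x_3=0$, and then the constraint forces $x_1=x_2=0$. So $S_0=\{0\}$ and (A1)–(A3) hold. Condition (CQ) holds because $\nabla_x\phi$ never vanishes.

Put $x^k=(0,0,1/k)$. As $x^k$ is infeasible, $f_{\sigma_k}(x^k,\cdot)$ tends to $+\infty$ at both ends of $(0,\infty)$ and has a minimizer $\epsilon_k>0$. The function $\Delta$ is convex in $(x_1,x_2)$, and the shift $\omega\mapsto\omega+\pi$ shows that it is even in $(x_1,x_2)$. It does not depend on $x_3$ near $1/k$. Therefore, for $x$ near $x^k$ and $\epsilon>0$,

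$$f_{\sigma_k}(x,\epsilon)\ge f_{\sigma_k}(x^k,\epsilon)\ge f_{\sigma_k}(x^k,\epsilon_k),$$

and $(x^k,\epsilon_k)$ is a local minimizer.

For fixed $t>0$ and large $k$ we have $\Delta(x^k,t)=0$, whence $\sigma_k\epsilon_k^\beta\le f_{\sigma_k}(x^k,t)=\sigma_kt^\beta$. Thus $\epsilon_k\to0$, and (H1) holds. For each fixed $\omega$, we have $\phi(x^k,\omega)=0$ for all large $k$. The estimate $\phi(x^k,\omega)=o(\epsilon_k^\delta)$ therefore holds pointwise, although no $x^k$ is feasible. Under a pointwise reading, (S) is false for every choice of exponents in (2.2).

## 4 Conclusions

The exactness theorem of [10] is false as printed. With its rate hypothesis taken uniformly in $\omega$, it holds when $\nabla f(x^*)\ne0$, and it holds for all problems precisely when $\delta\ge\min\{\gamma,(\alpha+\beta)/2\}$. In these cases it follows from the single bound (2.5) and the two stationarity equations, with no constraint qualification.
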